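# Necessary and sufficient conditions for data-driven contractive harmonic regulation of systems with trigonometric nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A harmonic regulator makes the closed loop globally contractive, uniformly in the exogenous signals, and removes the harmonics of order $0,\dots,\ell$ from the steady-state error whenever these signals have a given period. We determine when such a regulator exists for plants with measured state, constant input matrix and trigonometric nonlinearities. The admissible controllers are finite-dimensional, Lipschitz and possibly periodic in time. A regulator exists if and only if the convex hull of the Jacobians of the plant is stabilizable and no periodic path in this hull is resonant. This is a global nonlinear counterpart of Davison's theorem. The two conditions remain sufficient for all nonlinearities that are bounded together with their first two derivatives. The regulator can be built from one noise-free dataset that satisfies a rank condition independent of $\ell$. We exhibit a plant that has harmonic regulators of every order, although no admissible controller containing an integrator of the error makes it contractive.

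*Keywords:* data-driven control, nonlinear systems, output regulation, contraction

## 1. Introduction

Contraction has become a standard tool for designing nonlinear controllers from data [2]. One reason is that a contractive system responds to a periodic input with a periodic steady state. Hu, De Persis, Simpson-Porco and Tesi [1] use this fact for output regulation. They drive an integrator and $\ell$ oscillators with the regulation error, and give a data-dependent semidefinite program (SDP) whose solutions make the augmented plant contractive. The harmonics of order $0,\dots,\ell$ then disappear from the error.

For linear plants, [1] also proves a converse. It rests on the classical theorem that robust regulation is possible exactly when the plant is stabilizable and non-resonant [3, 4]. For nonlinear plants, an infeasible SDP does not tell us whether a regulator exists.

Other nonlinear results leave the same question open. The designs in [5, 6] are local, and [7] treats minimum-phase normal forms. The global design in [8] gives sufficient conditions based on incremental forwarding. Among later data-driven works, [9] obtains exact regulation when the plant can be made incrementally passive, and [10] extends the SDP to noisy data and almost periodic signals. Necessary and sufficient conditions for contraction by feedback are given in [11], but for a fixed quadratic certificate.

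A basic obstacle is that a feedback for the variational system need not be the derivative of any feedback for the plant. Control contraction metrics [12] avoid this obstacle when a target trajectory is known, but they do not in general bound the distance between two disturbed solutions [13].

This paper proves a global nonlinear version of the classical theorem. For plants of the form considered in [1] with a trigonometric library, a harmonic regulator exists *if and only if* two conditions hold on the convex hull of the Jacobians of the plant:

- the hull is stabilizable;
- every periodic path in the hull is non-resonant.

Necessity covers all finite-dimensional Lipschitz controllers, time-invariant or periodic, with no prescribed architecture or metric. Sufficiency holds for every library that is bounded together with its first two derivatives. It requires no normal form and no minimum-phase, matching, small-gain or integrability condition. For these libraries, the first condition alone is necessary and sufficient for global contraction by dynamic state feedback. The price is a regulator of high order that depends periodically on time. Unbounded Lipschitz libraries, which [1] allows, are not covered.

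Several ingredients are borrowed. The polyhedral description of stabilizability comes from Blanchini and Miani [15]. Summing differential feedbacks along a path comes from [12], and storing the path in the controller from [14]. Subtracting a controller state to recover a linear loop is the idea of model recovery anti-windup [16]. Inverting a harmonic gain matrix is standard in higher harmonic control [17], and regulation of linear periodic systems is studied in [18]. Arbitrary additive inputs are used to derive necessary conditions in [19, 20].

Two steps are new. First, our path joins the plant to its linear part, instead of joining two trajectories. Its length does not depend on the state or on the disturbance, so finitely many controller states give a global result. Second, a fixed point argument shows that no admissible contractive controller can keep its steady states away from a resonant path of Jacobians.

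*Outline.* Section 2 states the problem and Section 3 describes the data. Section 4 contains the main theorem and the regulator. Necessity is proved in Section 5. Section 6 makes the non-resonance condition explicit for plants with one nonlinearity and compares it with the SDP. Three lemmas are proved in the appendices.

## 2. Systems of interest and the harmonic regulation problem

We study the plant

$$\dot x=AZ(x)+Bu+d,\qquad e=CZ(x)+r,\qquad Z(x)=\begin{bmatrix}x\\ Q(x)\end{bmatrix}\in\mathbb R^q. \tag{1}$$

The state $x\in\mathbb R^n$ and the error $e\in\mathbb R^p$ are measured, and $u\in\mathbb R^m$. The library $Q$ is known. The exogenous signals $d,r$ are not measured; they are measurable and locally bounded functions of time. We partition $A=[\bar A\ \ \hat A]$ and $C=[\bar C\ \ \hat C]$ conformably with $Z$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the 1-norm, and $\|\cdot\|_1$, $\mu_1$ for the induced matrix norm and logarithmic norm.

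**Assumption 1.** $Q$ is of class $C^2$, and $Q$ and its first and second derivatives are bounded.

Let $\mathcal Q$ be the closed convex hull of the Jacobians $\partial Q(x)$, $x\in\mathbb R^n$. For $\Theta\in\mathcal Q$, set

$$A_\Theta=\bar A+\hat A\Theta,\qquad C_\Theta=\bar C+\hat C\Theta .$$

The set $\mathcal Q$ is compact. Since $Q$ is bounded, the mean of $\partial Q$ over $[-R,R]^n$ is $O(1/R)$. Hence $0\in\mathcal Q$.

The next assumption is used only for the necessity of non-resonance.

**Assumption 2.** For every $\varepsilon>0$ there are finitely many points $p_1,\dots,p_K\in\mathbb R^n$ with the following property. For every $y\in\mathbb R^n$, each element of $\mathcal Q$ lies within $\varepsilon$ of the convex hull of $\partial Q(y+p_1),\dots,\partial Q(y+p_K)$.

Both assumptions hold for *trigonometric libraries*, whose entries are finite linear combinations of sines and cosines of linear functions of $x$. To check Assumption 2, note that the translates $\partial Q(\cdot+y)$ form a bounded subset of a finite-dimensional space. They therefore have a finite $\varepsilon/2$-net $\partial Q(\cdot+y_j)$ in the supremum norm. Choose finitely many $x_i$ such that the convex hull of the $\partial Q(x_i)$ is $\varepsilon/2$-dense in $\mathcal Q$, and take the points $x_i-y_j$.

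Fix a period $D>0$ and set $\omega=2\pi/D$. A *controller* is a system

$$\dot\xi=\alpha(t,\xi,x,e),\qquad u=\beta(t,\xi,x,e),\qquad \xi\in\Xi. \tag{2}$$

The maps $\alpha,\beta$ are continuous, $D$-periodic in $t$, and globally Lipschitz in $(\xi,x,e)$ uniformly in $t$. The set $\Xi$ is a nonempty closed subset of a Euclidean space, forward invariant for all measurable locally bounded signals $x,e$. With $z=(x,\xi)\in\mathbb R^n\times\Xi$, the closed loop has the form

$$\dot z=F(t,z,r)+\operatorname{col}(d,0), \tag{3}$$

where $F$ is $L$-Lipschitz in $(z,r)$ for some $L$.

**Definition 1.** A controller is *contractive* if there are $c,a>0$, independent of $(d,r)$, such that any two solutions of (3) with the same $(d,r)$ satisfy

$$|z(t)-z'(t)|\le c\,{\rm e}^{-a(t-s)}|z(s)-z'(s)|,\qquad t\ge s. \tag{4}$$

If the controller is contractive and $(d,r)$ is $D$-periodic, some iterate of the period map is a contraction of $\mathbb R^n\times\Xi$. So there is a unique $D$-periodic solution, and it attracts all others exponentially. We call it the *steady state*.

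Let $\mathcal T_\ell$ be the space of $\mathbb R^p$-valued trigonometric polynomials of period $D$ and degree at most $\ell$.

**Definition 2.** A *harmonic regulator of order $\ell$* is a contractive controller such that, for every $D$-periodic $(d,r)$, the steady-state error satisfies

$$\int_0^D\psi(t)^\top e(t)\,dt=0\qquad\text{for all }\psi\in\mathcal T_\ell. \tag{5}$$

The controllers of [1] are of this kind. They have the form

$$\dot\eta=\Phi\eta+Ge,\qquad u=\mathcal K\operatorname{col}(x,\eta,Q(x)). \tag{6}$$

Here $\Phi$ is block diagonal with $p$ copies of $\operatorname{diag}(0,\phi_1,\dots,\phi_\ell)$, where $\phi_k=\left[\begin{smallmatrix}0&k\omega\\-k\omega&0\end{smallmatrix}\right]$. Up to a change of coordinates, $G$ is block diagonal with $p$ copies of $\operatorname{col}(1,0,1,\dots,0,1)$. The pair $(\Phi,G)$ is controllable, and the columns of

$$\Psi(t)=G^\top{\rm e}^{\Phi t}$$

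are a basis of $\mathcal T_\ell$. Since $\frac{d}{dt}({\rm e}^{-\Phi t}\eta)=\Psi^\top e$ and ${\rm e}^{\Phi D}=I$, periodicity of $\eta$ implies (5), as observed in [5]. The SDP of [1] gives contraction in a constant quadratic metric, and hence (4) for all $(d,r)$.

We will use the following standard estimate several times.

**Lemma 1.** *Let the controller be contractive and let $z$ solve (3). Let $\tilde z$ be a locally Lipschitz curve in $\mathbb R^n\times\Xi$ that satisfies the same equation up to a defect of norm at most $\nu(t)$. Then*

$$|\tilde z(t)-z(t)|\le c\,{\rm e}^{-a(t-s)}|\tilde z(s)-z(s)|+c\int_s^t{\rm e}^{-a(t-\tau)}\nu(\tau)\,d\tau .$$

*If $z,\tilde z,\nu$ are $D$-periodic, then $\sup|\tilde z-z|\le c_1\int_0^D\nu$, where $c_1=c/(1-{\rm e}^{-aD})$.*

*Proof.* See Appendix A. ∎

Because Definition 2 allows all periodic signals, it already includes robustness.

**Proposition 1.** *Given a harmonic regulator, there is $\epsilon>0$ such that it remains one when terms $\tilde f(t,x,u)$ and $\tilde h(t,x)$ are added to $\dot x$ and $e$. These terms are arbitrary continuous functions, $D$-periodic in $t$ and $\epsilon$-Lipschitz in their other arguments.*

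*Proof.* A perturbed solution $z$ solves (3) with the signals $(d+\tilde f,r+\tilde h)$ evaluated along $z$. A second perturbed solution $z'$ satisfies this equation with defect at most $L'\epsilon|z-z'|$, where $L'$ is independent of $\epsilon\le1$. Lemma 1 and Gronwall's inequality give (4) with rate $a-cL'\epsilon$, which is positive for small $\epsilon$. The perturbed steady state is then a steady state of (3) for some periodic signals, so (5) holds. ∎

## 3. The dataset and a data-based plant

Suppose that $A,B,C$ are unknown. During an experiment, let $(d,r)$ be an unknown linear function of an unmeasured solution of $\dot w=Sw$, with $S$ known. Let $U_0,Z_0,Z_1,E_0$ contain exact samples of $u,Z(x),\dot x,e$ at $T$ instants.

Let $m_S$ be the minimal polynomial of $S$. Let the rows of $\mathcal M$ contain the samples of a basis of real solutions of $m_S(d/dt)y=0$. Each component of $d$ and $r$ solves this equation, so

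$$Z_1=AZ_0+BU_0+L_d\mathcal M,\qquad E_0=CZ_0+L_r\mathcal M \tag{7}$$

for some unknown $L_d,L_r$. This factorization, and its use to filter out the disturbance, are due to [1, 2].

Assume that $\operatorname{col}(Z_0,\mathcal M)$ has full row rank. Choose $\mathcal G$ with $Z_0\mathcal G=I$ and $\mathcal M\mathcal G=0$. Choose $\mathcal N$ whose columns span the kernel of $\operatorname{col}(Z_0,\mathcal M)$.

**Lemma 2.** *The substitution $u=U_0(\mathcal GZ(x)+\mathcal Nu')$ turns (1) into a plant of the same form, with input $u'$ and known matrices*

$$(Z_1\mathcal G,\ Z_1\mathcal N,\ E_0\mathcal G) \tag{8}$$

*in place of $(A,B,C)$. If $\operatorname{col}(U_0,Z_0,\mathcal M)$ has full row rank, every controller for (1) arises in this way from a controller for (8).*

*Proof.* Multiplying (7) by $\mathcal G$ and $\mathcal N$ gives $Z_1\mathcal G=A+BU_0\mathcal G$, $Z_1\mathcal N=BU_0\mathcal N$ and $E_0\mathcal G=C$. Under the stronger rank condition, $U_0\mathcal N$ has a right inverse. The law $u=\beta$ is then obtained from the Lipschitz law $u'=(U_0\mathcal N)^\dagger(\beta-U_0\mathcal GZ(x))$. ∎

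## 4. Design of a harmonic regulator

### 4.1. The two conditions and the main result

Our conditions concern the linear system

$$\dot\delta=A_{\Theta(t)}\delta+Bv \tag{9}$$

with output $C_{\Theta(t)}\delta$. A *strategy* assigns an input $v(\cdot)$ to each initial state and each piecewise constant path $\Theta(\cdot)$. It must be causal: $v$ on $[0,t]$ depends only on $\delta(0)$ and on $\Theta$ on $[0,t]$.

**(S) Stabilizability.** There are $c,a>0$ and a strategy such that $|\delta(t)|+|v(t)|\le c\,{\rm e}^{-at}|\delta(0)|$ for all piecewise constant paths in $\mathcal Q$.

**(NR) Non-resonance.** There is no measurable $D$-periodic path $\Theta(\cdot)$ in $\mathcal Q$ for which

$$-\dot\lambda=A_{\Theta(t)}^\top\lambda+C_{\Theta(t)}^\top\psi,\qquad B^\top\lambda=0 \tag{10}$$

has an absolutely continuous $D$-periodic solution $\lambda$ with $0\ne\psi\in\mathcal T_\ell$.

For a linear plant, (S) is stabilizability of $(\bar A,B)$. Given this, (NR) says that $\left[\begin{smallmatrix}\bar A-ik\omega I&B\\ \bar C&0\end{smallmatrix}\right]$ has rank $n+p$ for $k=0,\dots,\ell$. These are the conditions of [3] when the state is measured.

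**Theorem 1.** *Let Assumption 1 hold.*

*(i) A contractive controller exists if and only if (S) holds. It can then be chosen time-invariant.*

*(ii) If (S) and (NR) hold, a harmonic regulator of order $\ell$ exists.*

*(iii) If Assumption 2 also holds and a harmonic regulator of order $\ell$ exists, then (S) and (NR) hold.*

*In (i) and (ii), the closed loop can be made exponentially contractive in a constant norm.*

Combining the theorem with Lemma 2 gives its data-based form.

**Corollary 1.** *Let Assumption 1 hold and let $\operatorname{col}(Z_0,\mathcal M)$ have full row rank. If the matrices (8) satisfy (S) and (NR), the regulator built from them is a harmonic regulator for (1). Conversely, let Assumption 2 hold and let $\operatorname{col}(U_0,Z_0,\mathcal M)$ have full row rank. If (8) violates (S) or (NR), then (1) has no harmonic regulator of order $\ell$.*

The rank conditions do not involve $\ell$, so one experiment serves for all orders. The rest of this section proves the sufficiency statements in Theorem 1.

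### 4.2. Three ingredients

The first ingredient expresses (S) through linear programs. Take a polytope containing $\mathcal Q$, with vertices $\Theta_j$, a step $h>0$ and a horizon $k\ge1$. The unknowns are matrices $\Delta_\sigma\in\mathbb R^{n\times n}$ and $V_\sigma\in\mathbb R^{m\times n}$, indexed by words $\sigma$ in the vertex labels. The constraints are

$$\begin{aligned}
\Delta_\emptyset&=I,\\
\Delta_{\sigma j}&=(I+hA_{\Theta_j})\Delta_\sigma+hBV_{\sigma j}&&\text{if }|\sigma|<k,\\
\|\Delta_\sigma\|_1&\le\tfrac12&&\text{if }|\sigma|=k .
\end{aligned} \tag{11}$$

For the plant (8), this is a data-dependent linear program.

**Lemma 3.** *The following are equivalent.*

*(a) Condition (S) holds.*

*(b) There are $\tau,c>0$ and a strategy such that $|v|\le c|\delta(0)|_1$ on $[0,\tau]$ and $|\delta(\tau)|_1\le\frac14|\delta(0)|_1$, for all piecewise constant paths with values in $\partial Q(\mathbb R^n)$.*

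*(c) Program (11) is feasible for some polytope containing $\mathcal Q$ and some $h,k$.*

*(d) There are a matrix $X=[I_n\ \ *]$, a number $a_0>0$ and Lipschitz matrix functions $U,H$ on $\mathcal Q$ such that*

$$A_\Theta X+BU(\Theta)=XH(\Theta),\qquad \mu_1(H(\Theta))\le-a_0 . \tag{12}$$

*Proof.* See Appendix B, which also gives $X,U,H$ in terms of a solution of (11). ∎

Assume (S) and fix $X,U,H$. Let $X^+=\operatorname{col}(I_n,0)$, so that $XX^+=I$. Let the columns of $B_e$ span the space $\{b:Xb\in\operatorname{im}B\}$, and choose $V$ with $XB_e=BV$.

The second ingredient says that finitely many input waveforms give control of the error harmonics, uniformly over all periodic paths.

**Lemma 4.** *Let (S) and (NR) hold. There are a smooth $D$-periodic matrix $W(t)$ and $\gamma_0>0$ with the following property. For every measurable $D$-periodic path in $\mathcal Q$, the periodic solution of $\dot Y=H(\Theta)Y+B_eW$ satisfies*

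$$\Gamma\Gamma^\top\succeq\gamma_0I,\qquad\text{where}\quad\Gamma=\int_0^D\Psi^\top C_\Theta XY\,dt .$$

*Proof.* Let the columns of $W_j$ be the coordinate vectors multiplied by $\cos k\omega t$ and $\sin k\omega t$, for $0\le k\le j$. Suppose that the choice $W=W_j$, $\gamma_0=1/j$ fails for every $j$. Then there are paths $\Theta_j(\cdot)$, with associated matrices $\Gamma_j$, and unit vectors $g_j$ such that $g_j^\top\Gamma_j\to0$.

Let $y_j$ be the periodic solution of

$$-\dot y_j=H(\Theta_j)^\top y_j+X^\top C_{\Theta_j}^\top\Psi g_j . \tag{13}$$

By (12), the $y_j$ are uniformly bounded, and hence uniformly Lipschitz. Pass to a subsequence along which $y_j\to y$ uniformly, $g_j\to g$, and $\Theta_j\to\Theta$ in the weak-star topology of $L^\infty$. The limit path lies in $\mathcal Q$, because $\mathcal Q$ is closed and convex.

Integrating $\frac d{dt}(y_j^\top Y)$ over a period gives

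$$g_j^\top\Gamma_j=\int_0^Dy_j^\top B_eW_j\,dt .$$

Thus every Fourier coefficient of $B_e^\top y$ vanishes, and $B_e^\top y=0$. The range of $B_e$ contains $\ker X$ and the range of $X^+B$. Therefore $y=X^\top\lambda$, where $\lambda=(X^+)^\top y$ satisfies $B^\top\lambda=0$.

By (12), $H(\Theta_j)^\top y=X^\top A_{\Theta_j}^\top\lambda$. Also $H(\Theta_j)^\top(y_j-y)\to0$ uniformly. The remaining terms of (13) are affine in $\Theta_j$, so we can pass to the limit in its integral form:

$$-X^\top\dot\lambda=X^\top\big(A_\Theta^\top\lambda+C_\Theta^\top\Psi g\big).$$

As $X^\top$ is injective, this is (10) with $\psi=\Psi g\ne0$, contrary to (NR). ∎

Fix $W,\gamma_0$ and define

$$R(\Gamma)=\Gamma^\top\Big(\Gamma\Gamma^\top+\max\{0,\gamma_0-\lambda_{\min}(\Gamma\Gamma^\top)\}\,I\Big)^{-1}.$$

This map is defined and locally Lipschitz for all $\Gamma$. It satisfies $\Gamma R(\Gamma)=I$ whenever $\Gamma\Gamma^\top\succeq\gamma_0I$.

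The third ingredient computes an integral over one period without a delay line.

**Lemma 5.** *There is a strictly proper single-input single-output linear filter of order four, with smooth $D$-periodic coefficients, that has two properties. Its state matrix satisfies $\mu_1\le-\frac12$ at all times. For every bounded $D$-periodic input $s$, its steady-state output is the constant $\int_0^Ds\,dt$.*

*Proof.* See Appendix C. ∎

We write $\mathcal I[s]$ for the output of this filter. It is applied entrywise to vectors and matrices.

### 4.3. The regulator

Fix an integer $N$, to be chosen below, and set $Q_j=\frac jNQ$. The libraries $Q_0=0,Q_1,\dots,Q_N=Q$ lead from the linear part of the plant to the plant itself. The regulator has one *cell* for each step.

Cell $j$ has an input $y\in\mathbb R^n$ and is defined by

$$\begin{aligned}
\dot Y&=H(\Theta)Y+B_eW, & \Gamma&=\mathcal I\big[\Psi^\top C_\Theta XY\big],\\
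\dot\zeta^a&=H(\Theta)\zeta^a+X^+\hat A\rho, & g&=\mathcal I\big[\Psi^\top(C_\Theta X\zeta^a+\hat C\rho)\big],\\
\dot\zeta^b&=H(\Theta)\zeta^b-B_eWR(\Gamma)g,
\end{aligned} \tag{14}$$

where

$$\Theta=\partial Q_j(y),\qquad \delta=X(\zeta^a+\zeta^b),\qquad \rho=Q_j(y+\delta)-Q_{j-1}(y)-\Theta\delta .$$

Note that $\Theta\in\mathcal Q$, because $0\in\mathcal Q$. The outputs of the cell are $\delta$ and

$$v=U(\Theta)(\zeta^a+\zeta^b)-VWR(\Gamma)g,\qquad \tilde e=C_\Theta\delta+\hat C\rho .$$

The state $\zeta^a$ absorbs the change from $Q_{j-1}$ to $Q_j$. The vector $g$ measures the error harmonics that this produces, and $\zeta^b$ cancels them. By (12) and $XB_e=BV$, the cell satisfies the exact identities

$$\begin{aligned}
\dot\delta&=\bar A\delta+\hat A\big(Q_j(y+\delta)-Q_{j-1}(y)\big)+Bv,\\
\tilde e&=\bar C\delta+\hat C\big(Q_j(y+\delta)-Q_{j-1}(y)\big).
\end{aligned} \tag{15}$$

Let $\delta_j,v_j,\tilde e_j$ be the outputs of cell $j$. Starting from the measured state, define

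$$x^N=x,\qquad x^{j-1}=x^j-\delta_j ,$$

and feed cell $j$ with $y=x^{j-1}$. There is no algebraic loop, since each $\delta_j$ is a linear function of the controller state. The regulator consists of the $N$ cells and

$$\dot\eta=\Phi\eta+G\Big(e-\sum_{j=1}^N\tilde e_j\Big),\qquad u=K_xx^0+K_\eta\eta+\sum_{j=1}^Nv_j . \tag{16}$$

The gain $[K_x\ \ K_\eta]$ is chosen to stabilize the pair

$$\mathcal A_0=\begin{bmatrix}\bar A&0\\G\bar C&\Phi\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B\\0\end{bmatrix}. \tag{17}$$

### 4.4. Proof of sufficiency

We use an elementary fact about cascades. Suppose that finitely many nonnegative functions satisfy $\dot n_i\le-2b\,n_i+L_0\sum_{k<i}n_k$. Then $\sum_i\epsilon^in_i$ decays at rate $b$, provided that $0<\epsilon<1$ and $L_0\epsilon/(1-\epsilon)\le b$. The same weights apply to a bounded family of block lower triangular matrices whose diagonal blocks satisfy $\mu_1\le-2b$. They give one norm in which the whole family has logarithmic norm at most $-b$.

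*Step 1: the pair (17) is stabilizable.* Otherwise $\mathcal A_0^\top$ has an eigenvector $(\lambda_x,\lambda_\eta)$ with $B^\top\lambda_x=0$ and with eigenvalue $s$, $\operatorname{Re}s\ge0$. Condition (S) for $\Theta\equiv0$ shows that $(\bar A,B)$ is stabilizable, so $\lambda_\eta\ne0$. Then $s=ik\omega$ with $|k|\le\ell$, and $G^\top\lambda_\eta\ne0$ by controllability of $(\Phi,G)$. The functions $\lambda={\rm e}^{-st}\lambda_x$ and $\psi={\rm e}^{-st}G^\top\lambda_\eta$ solve (10) with $\Theta\equiv0$. Their real or imaginary parts contradict (NR).

*Step 2: each cell has a compact invariant set on which it contracts.* Set $2b=\min\{a_0,\frac12\}$. Split the state of the cell into two parts. The part $\chi^s$ consists of $Y$ and the filter that produces $\Gamma$. The part $\chi^c$ consists of $\zeta^a$, the filter that produces $g$, and $\zeta^b$, in this order. All norms and constants in this step are independent of $N$, $j$ and $y$.

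The first part obeys

$$\dot\chi^s=M_s(t,\Theta)\chi^s+f_s(t),$$

where $f_s$ is bounded and $M_s$ is bounded and block lower triangular. In a suitable norm, $M_s$ has logarithmic norm at most $-b$. So a sufficiently large closed ball $\Xi^s$ is invariant for every input $y(\cdot)$. On this ball, $\Gamma$ and $R(\Gamma)$ are bounded.

For $\chi^s\in\Xi^s$, the second part obeys

$$\dot\chi^c=M_c(t,\Theta,\Gamma)\chi^c+P_c(t)\rho ,$$

where $P_c$ is bounded and $M_c$ is bounded and block lower triangular. Choose a norm $\|\cdot\|$ in which $M_c$ has logarithmic norm at most $-b$. Now write

$$\rho=\tfrac jN\big(Q(y+\delta)-Q(y)-\partial Q(y)\delta\big)+\tfrac1NQ(y).$$

By Assumption 1 there is $\kappa>0$ such that, for all $y\in\mathbb R^n$,

$$\|P_c\rho\|\le\kappa\Big(\|\chi^c\|^2+\frac1N\Big),\qquad \Big\|P_c\frac{\partial\rho}{\partial\chi^c}\Big\|\le\kappa\|\chi^c\| . \tag{18}$$

Let $\Xi^c$ be the closed ball of radius $b/(2\kappa)$, and choose

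$$N>4\kappa^2/b^2 .$$

By (18), $\frac d{dt}\|\chi^c\|\le-b\|\chi^c\|+\kappa\|\chi^c\|^2+\kappa/N$. On the boundary of $\Xi^c$, the right-hand side equals $-b^2/(4\kappa)+\kappa/N<0$. Thus $\Xi^s\times\Xi^c$ is invariant for every input. On this convex set, (18) also shows that the Jacobian of $\dot\chi^c$ with respect to $\chi^c$, for fixed $y$, has logarithmic norm at most $-b/2$.

The right-hand side and outputs of the cell are Lipschitz in $(\chi^s,\chi^c,y)$ on $\Xi^s\times\Xi^c\times\mathbb R^n$. Take

$$\Xi=\mathbb R^{p(2\ell+1)}\times(\Xi^s\times\Xi^c)^N,$$

and extend the maps outside $\Xi$ by projection onto it. Then (14), (16) is a controller in the sense of (2).

*Step 3: the closed loop is contractive.* In cell $j$ we have $y=x^{j-1}$ and $y+\delta_j=x^j$. Hence (15) telescopes:

$$\sum_j\dot\delta_j=\bar A(x-x^0)+\hat AQ(x)+B\sum_jv_j,\qquad \sum_j\tilde e_j=\bar C(x-x^0)+\hat CQ(x).$$

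Subtracting these identities from (1) and using (16), we get

$$\dot x^0=\bar Ax^0+B(K_xx^0+K_\eta\eta)+d,\qquad \dot\eta=\Phi\eta+G(\bar Cx^0+r). \tag{19}$$

This is an exponentially stable linear system.

Replace the coordinate $x$ by $x^0$; this change of coordinates is linear and invertible. Order the blocks as

$$(x^0,\eta),\ \chi^s_1,\ \chi^c_1,\ \dots,\ \chi^s_N,\ \chi^c_N .$$

The input of cell $j$ is $x^0+\delta_1+\dots+\delta_{j-1}$, which involves only earlier blocks. By (19) and Step 2, every block contracts in a fixed norm and is uniformly Lipschitz in the earlier blocks. The signals $d,r$ enter only (19), and additively. The cascade fact, applied to the differences of two solutions, gives exponential contraction in a constant norm. This implies (4).

*Step 4: the harmonics vanish.* Let $(d,r)$ be $D$-periodic and consider one cell in the steady state. Its path $\Theta$ and all its states are $D$-periodic. By Lemma 5, $\Gamma$ is the constant matrix of Lemma 4, and $g$ is the constant vector

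$$g=\int_0^D\Psi^\top(C_\Theta X\zeta^a+\hat C\rho)\,dt .$$

Both $\zeta^b$ and $-YR(\Gamma)g$ are periodic solutions of the last equation in (14), so they coincide. Since $\Gamma\Gamma^\top\succeq\gamma_0I$,

$$\int_0^D\Psi^\top\tilde e\,dt=g-\Gamma R(\Gamma)g=0 .$$

Periodicity of $\eta$ in (16) gives $\int_0^D\Psi^\top(e-\sum_j\tilde e_j)\,dt=0$. Together these yield (5), which proves (ii).

For sufficiency in (i), delete $\eta$, $Y$, $\zeta^b$ and the filters, set $g=0$, and choose $K_x$ so that $\bar A+BK_x$ is Hurwitz. The remaining controller is time-invariant and uses only (S). Steps 2 and 3 apply to it unchanged. ∎

Two comments are in order.

(i) Under Assumption 1, the theorem applies whenever the SDP of [1] is feasible. Condition (S) follows from part (i). For (NR), the closed-loop Jacobian under (6) is affine in $\partial Q$, so its Lyapunov inequality extends to $\mathcal Q$. A solution of (10) with $\psi=\Psi g\ne0$ would make $(\lambda,{\rm e}^{\Phi t}g)$ a nonzero periodic solution of the adjoint of an exponentially stable system. This is impossible.

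(ii) The pair $(W,\gamma_0)$ comes from a compactness argument, and we give no bound on the order of the regulator. As in [1], we do not claim that the residual error tends to zero as $\ell$ grows.

## 5. Necessity of the two conditions

### 5.1. Stabilizability

Let Assumption 1 hold and let the controller be contractive. We verify statement (b) of Lemma 3. By scaling, it suffices to consider $|\delta(0)|_1=1$.

Set $r=0$ and fix $\xi_0\in\Xi$. Given a curve $x_*$ on $[0,\tau]$, let $\xi_*$ be the response of the controller to $(x_*,CZ(x_*))$ from $\xi_0$. Put $z_*=(x_*,\xi_*)$. For $s>0$, let $\Delta=(\Delta_x,\Delta_\xi)$ solve

$$\dot\Delta=F(t,z_*+\Delta,0)-F(t,z_*,0),\qquad \Delta(0)=(s\,\delta(0),0).$$

If $x_*$ is Lipschitz, a suitable disturbance $d$ makes $z_*$ a closed-loop solution. Then $z_*+\Delta$ is a solution for the same $d$, and (4) gives

$$|\Delta(t)|\le c\,s\,{\rm e}^{-at}. \tag{20}$$

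The equations for $\xi_*$ and $\Delta$ do not involve $\dot x_*$. By Gronwall's inequality, their solutions depend continuously on $x_*\in L^1[0,\tau]$. So (20) also holds when $x_*$ is piecewise constant.

For each element of $\partial Q(\mathbb R^n)$, fix a point where it is attained. A piecewise constant path $\Theta$ in this set then determines $x_*$, with $\partial Q(x_*)=\Theta$. Let $v$ be the difference between the control values at $z_*+\Delta$ and at $z_*$, divided by $s$. This defines a causal strategy, and $v$ is uniformly bounded by (20).

By Assumption 1 and (20), $\Delta_x/s$ satisfies (9) up to a defect $O(s)$, uniformly in the path. Choose $\tau$ with $\sqrt n\,c\,{\rm e}^{-a\tau}\le\frac18$, and then choose $s$ small. The exact solution of (9) satisfies $|\delta(\tau)|_1\le\frac14$. Lemma 3 now gives (S), which completes the proof of Theorem 1(i). ∎

### 5.2. Non-resonance

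The preceding argument does not apply to steady states. If we force the plant to follow a periodic curve, the controller state and the required disturbance may grow without bound. We therefore displace the plant state by a bounded amount only, and choose the displacement by a fixed point argument.

**Lemma 6.** *Let Assumptions 1 and 2 hold and let the controller be contractive. For every measurable $D$-periodic path $\Theta$ in $\mathcal Q$ and every $\varepsilon>0$, there is a $D$-periodic $d$ such that the steady state for $(d,0)$ satisfies*

$$\Big|\int_0^t\big(\partial Q(x(\tau))-\Theta(\tau)\big)\,d\tau\Big|\le3D\varepsilon,\qquad 0\le t\le D. \tag{21}$$

*Proof.* Take $p_1,\dots,p_K$ from Assumption 2 and let $\bar p=\max_k|p_k|$. Let $\varphi$ be a Lipschitz $D$-periodic curve with $|\varphi|\le\bar p$. Let $(x,\xi_\varphi)$ be the steady state for $(d,r)=(\dot\varphi,0)$, and put $y_\varphi=x-\varphi$. Then

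$$\frac d{dt}(y_\varphi,\xi_\varphi)=F\big(t,(y_\varphi+\varphi,\xi_\varphi),0\big). \tag{22}$$

Thus $(y_\varphi,\xi_\varphi)$ solves the unforced closed loop with defect at most $L\bar p$. By Lemma 1, it is bounded independently of $\varphi$. By (22), all the curves $y_\varphi$ have a common Lipschitz constant $L_\varepsilon$.

For a second curve $\varphi'$, the pair $(y_{\varphi'}+\varphi,\xi_{\varphi'})$ solves the closed loop with $d=\dot\varphi$, with defect at most $L|\varphi-\varphi'|$. Hence

$$\sup|y_\varphi-y_{\varphi'}|\le c_1L\int_0^D|\varphi-\varphi'|\,dt . \tag{23}$$

So $\varphi\mapsto y_\varphi$ extends to step functions bounded by $\bar p$. The extension preserves (23) and the Lipschitz constant $L_\varepsilon$.

Divide $[0,D]$ into $M$ equal intervals $I_i$ with left endpoints $t_i$. Let $\bar\Theta_i\in\mathcal Q$ be the mean of $\Theta$ on $I_i$, and let $\Sigma$ be the probability simplex in $\mathbb R^K$. For $b=(b^1,\dots,b^M)\in\Sigma^M$, let $\varphi_b$ take the values $p_1,\dots,p_K$ successively on $I_i$, for the fractions $b^i_1,\dots,b^i_K$ of its length.

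Define a map of $\Sigma^M$ into itself. Its $i$-th component is the minimizer over $\hat b\in\Sigma$ of

$$\Big|\sum_k\hat b_k\,\partial Q\big(y_{\varphi_b}(t_i)+p_k\big)-\bar\Theta_i\Big|^2+\varepsilon^2|\hat b|^2 .$$

The minimizer is unique by strict convexity. The map is continuous, by (23) and because $b\mapsto\varphi_b$ is continuous into $L^1$. Brouwer's theorem gives a fixed point $b$. By Assumption 2, each minimum is at most $2\varepsilon^2$, so

$$\Big|\sum_kb^i_k\,\partial Q\big(y_{\varphi_b}(t_i)+p_k\big)-\bar\Theta_i\Big|\le2\varepsilon\qquad\text{for all }i .$$

On $I_i$, the curve $y_{\varphi_b}$ moves by at most $L_\varepsilon D/M$. For $x=y_{\varphi_b}+\varphi_b$, the left-hand side of (21) is therefore at most $2D\varepsilon+O((1+L_\varepsilon)/M)$. Choose $M$ so that this is less than $3D\varepsilon$.

Finally, replace $\varphi_b$ by a Lipschitz periodic $\varphi$, bounded by $\bar p$ and sufficiently close to $\varphi_b$ in $L^1$. By (23), the disturbance $d=\dot\varphi$ gives (21). ∎

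*Proof of Theorem 1(iii).* Condition (S) follows from part (i). Suppose that $\Theta,\lambda,\psi$ violate (NR). Given $\varepsilon>0$, take $d$ and $x$ from Lemma 6, and set $J(t)=\partial Q(x(t))$.

Let $x'$ be the plant state in the steady state for $(d,s\psi)$, where $0<s\le1$. Put $\delta=(x'-x)/s$. By Lemma 1 and the Lipschitz property of $F$, both $\delta$ and $\dot\delta$ are bounded independently of $d$ and $s$. Taylor's formula gives

$$\dot\delta=A_J\delta+Bv+O(s)$$

for some $v$, uniformly in $d$. Both steady-state errors satisfy (5), so

$$\int_0^D\psi^\top(C_J\delta+\psi)\,dt=O(s).$$

Integrating $\frac d{dt}(\lambda^\top\delta)$ over a period and using (10) gives

$$\int_0^D\big(\lambda^\top(A_J-A_\Theta)\delta-\psi^\top C_\Theta\delta\big)\,dt=O(s).$$

The sum of these two relations is

$$\int_0^D|\psi|^2dt+\int_0^D\big(\lambda^\top\hat A+\psi^\top\hat C\big)(J-\Theta)\,\delta\,dt=O(s).$$

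The functions $\lambda,\psi,\delta$ are bounded and Lipschitz, uniformly in $\varepsilon$ and $s$. Integration by parts and (21) show that the second integral is $O(\varepsilon)$. Letting $s,\varepsilon\to0$ gives $\psi=0$, a contradiction. ∎

For linear plants, nothing is lost by first attaching the internal model to the error and then looking for a stabilizer. In (16), by contrast, the internal model is driven by a corrected error. The next example shows that the usual architecture can fail for every choice of stabilizer.

**Example 1.** Let $D=2\pi$ and consider

$$\begin{aligned}
\dot x_1&=u+d_1,\\
\dot x_2&=-\tfrac1{32}x_2+\tfrac12x_3+\sin x_1+d_2,\\
\dot x_3&=-\tfrac12x_2-\tfrac1{32}x_3+\cos x_1+d_3,\\
e&=x_1+\tfrac18\sin x_2+r .
\end{aligned}$$

*This plant has a harmonic regulator of every order. However, no controller (2) with a state component satisfying $\dot\eta=e$ is contractive.*

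Condition (S) holds with $v=-\delta_1$. The set $\mathcal Q$ is parametrized by a vector $\theta$ in the closed unit disc and an independent scalar $\theta_0\in[-1,1]$. With $\zeta=\lambda_2+i\lambda_3$, system (10) becomes

$$\lambda_1=0,\qquad \psi+\theta_1\lambda_2+\theta_2\lambda_3=0,\qquad \dot\zeta=\big(\tfrac1{32}-\tfrac i2\big)\zeta-\tfrac18\theta_0\psi . \tag{24}$$

The second equation and continuity give $|\psi|\le|\zeta|$ everywhere. The third equation has multiplier $-{\rm e}^{\pi/16}$ over one period, so its periodic solution satisfies

$$(1+{\rm e}^{\pi/16})\,|\zeta|\le\tfrac{2\pi}8\,{\rm e}^{\pi/16}\max|\psi| .$$

Thus $\max|\psi|\le\frac\pi4\max|\psi|$, and $\psi=0$. Condition (NR) holds for every $\ell$, and Theorem 1(ii) gives the regulators.

Now take $\psi=1$ and $\theta_0=\cos(t/2)$. The third equation in (24) has the $4\pi$-periodic solution

$$\zeta=2{\rm e}^{-it/2}+\frac{{\rm e}^{it/2}}{16(\frac1{32}-i)},$$

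for which $|\zeta|>1$. The vector $\theta=-(\lambda_2,\lambda_3)/|\zeta|^2$ lies in the unit disc and solves the second equation. So (NR) fails for the period $4\pi$ and $\ell=0$. A contractive controller containing $\dot\eta=e$ would be a harmonic regulator of order $0$ for that period. This contradicts Theorem 1(iii). ∎

## 6. The case of a single nonlinearity

In general, (NR) involves infinitely many paths. With one input and one nonlinearity, it reduces to a finite-dimensional condition that can be compared directly with the SDP.

Let $m=p=1$ and $Q(x)=\sin(c_0^\top x+\varphi_0)$. Assume that

$$\det\begin{bmatrix}sI-\bar A&-B\\c_0^\top&0\end{bmatrix}\ne0\qquad\text{for all }s\in i\omega\mathbb Z. \tag{25}$$

For such $s$ and any scalars $w_0,w_1$, the equations

$$(sI-\bar A)x=Bu+\hat Aw_1,\qquad c_0^\top x=w_0 \tag{26}$$

determine $(x,u)$. Define $\mathcal H_0,\mathcal H_1$ by

$$\bar Cx+\hat Cw_1=\mathcal H_0(s)w_0+\mathcal H_1(s)w_1 .$$

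These are the transfer functions to $e$ from the argument and from the value of the nonlinearity, once $u$ is eliminated. For $\psi=\sum_k\psi_k{\rm e}^{ik\omega t}$, write $\mathcal H_j\psi=\sum_k\mathcal H_j(ik\omega)\psi_k{\rm e}^{ik\omega t}$.

**Proposition 2.** *In this setting, with (25), the following hold.*

*(i) Condition (NR) holds if and only if every nonzero $\psi\in\mathcal T_\ell$ satisfies $|(\mathcal H_0\psi)(t)|>|(\mathcal H_1\psi)(t)|$ at some time $t$.*

*(ii) If a controller (6) makes the closed loop exponentially contractive in a constant quadratic metric, then $|\mathcal H_0(ik\omega)|>|\mathcal H_1(ik\omega)|$ for $k=0,\dots,\ell$. This applies in particular when the SDP of [1] is feasible.*

Thus the SDP needs the inequality in mean square, whereas non-resonance needs it at one instant only.

*Proof.* (i) Here $\mathcal Q=\{\theta c_0^\top:|\theta|\le1\}$. So (10) holds for some path if and only if there is a scalar function $v$ with

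$$-\dot\lambda=\bar A^\top\lambda+\bar C^\top\psi+c_0v,\qquad B^\top\lambda=0, \tag{27}$$

and $|v|\le|\hat A^\top\lambda+\hat C\psi|$ almost everywhere.

Taking Fourier coefficients and using (25), we see that each $\psi\in\mathcal T_\ell$ determines a unique periodic solution $(\lambda,v)$ of (27). It is a real trigonometric polynomial of degree at most $\ell$. Multiply its $k$-th Fourier equation by $x^\top$, where $x$ solves (26) at $s=-ik\omega$. This gives

$$w_1(\hat A^\top\lambda_k+\hat C\psi_k)=\big(\mathcal H_0(s)w_0+\mathcal H_1(s)w_1\big)\psi_k+w_0v_k .$$

Since $w_0,w_1$ are arbitrary,

$$v_k=-\mathcal H_0(-ik\omega)\psi_k,\qquad \hat A^\top\lambda_k+\hat C\psi_k=\mathcal H_1(-ik\omega)\psi_k . \tag{28}$$

Time reversal preserves $\mathcal T_\ell$ and exchanges the multipliers at $ik\omega$ and $-ik\omega$. This proves (i).

(ii) Let $\mathcal P^{-1}$ be the metric. Set $\tilde b=\operatorname{col}(\hat A,G\hat C)$ and $\tilde c=\operatorname{col}(c_0,0)$. Contraction implies

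$$(\mathcal A_0^\top y+\tilde cv)^\top\mathcal Py<0\qquad\text{whenever }y\ne0,\ \mathcal B^\top y=0,\ |v|\le|\tilde b^\top y| .$$

We use the strict S-lemma [22]: if a quadratic form is negative at all nonzero points where a second one is nonnegative, then adding some nonnegative multiple of the second makes it negative definite. Hence, for some $\tau\ge0$, the form

$$(\mathcal A_0^\top y+\tilde cv)^\top\mathcal Py+\tau\big((\tilde b^\top y)^2-v^2\big)$$

is negative definite on $\ker\mathcal B^\top\times\mathbb R$.

Take $\psi=\cos k\omega t=\Psi g$, the corresponding solution $(\lambda,v)$ of (27), and $y=(\lambda,{\rm e}^{\Phi t}g)$. Then $\mathcal A_0^\top y+\tilde cv=-\dot y$, so the first term integrates to zero over a period. It follows that $\int_0^Dv^2>\int_0^D(\tilde b^\top y)^2$. By (28), this is the claimed inequality. ∎

**Example 2.** The following plant is inspired by the example of Blanchini and Megretski [21]. For $\gamma>0$, let

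$$\dot x_1=u+d_1,\qquad \dot x_2=-x_2+x_1-\gamma\sin x_1+d_2,\qquad e=x_2+\gamma\sin x_1+r .$$

The coefficient of $u$ in $\dot e$ is $\gamma\cos x_1$, so the plant has no global relative degree. Condition (S) holds with $v=-\delta_1$, and the determinant in (25) is $\pm(s+1)$. We have

$$\mathcal H_0(s)=\frac1{s+1},\qquad \mathcal H_1(s)=\frac{\gamma s}{s+1}.$$

By Proposition 2(ii), the SDP is infeasible for every dataset as soon as $\gamma\ell\omega\ge1$.

On the other hand, let $0\ne\psi\in\mathcal T_\ell$ and $y=\mathcal H_0\psi$. Then $y\neq0$ and $\mathcal H_1\psi=\gamma\dot y$. At a maximum of $|y|$ we have $|y|>0=\gamma|\dot y|$. So (NR) holds, and a harmonic regulator exists for every $\gamma$, $D$ and $\ell$. ∎

## 7. Conclusions and future work

For plants with a trigonometric library, global contractive harmonic regulation is possible exactly when the convex hull of the Jacobians is stabilizable and all its periodic paths are non-resonant. The same conditions suffice for any library that is bounded with its first two derivatives. Under a rank condition, one noise-free dataset determines both conditions for every order. The examples show that solutions can be lost both by fixing a quadratic metric and by driving the internal model with the error itself.

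Our converse concerns the specification of Definition 2, which includes all periodic disturbances and asks for uniform contraction. Weaker specifications may be achievable under weaker conditions. We have not determined whether the regulator can always be time-invariant, or how small its order can be. Output feedback and design from noisy data also remain to be studied.

## Appendix A. Proof of Lemma 1

Partition $[s,t]$ by points $s=\tau_0<\dots<\tau_M=t$ with spacing $h$. Let $z_i$ be the exact solution of (3) with $z_i(\tau_i)=\tilde z(\tau_i)$. By Gronwall's inequality,

$$|z_i(\tau_{i+1})-\tilde z(\tau_{i+1})|\le{\rm e}^{Lh}\int_{\tau_i}^{\tau_{i+1}}\nu .$$

Then (4) gives

$$|z_{i+1}(t)-z_i(t)|\le c\,{\rm e}^{-a(t-\tau_{i+1})}\,{\rm e}^{Lh}\int_{\tau_i}^{\tau_{i+1}}\nu .$$

Sum over $i$, apply (4) to $z_0$ and $z$, and let $h\to0$. This proves the first claim. In the periodic case, let $s\to-\infty$ and sum the resulting geometric series over periods. ∎

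## Appendix B. Proof of Lemma 3

The implication (a)⇒(b) is immediate. For (d)⇒(a), solve $\dot\zeta=H(\Theta)\zeta$ from $\zeta(0)=\operatorname{col}(\delta(0),0)$ and take $v=U(\Theta)\zeta$. By (12), $\delta=X\zeta$ and $\zeta$ decays exponentially.

*(b)⇒(c).* Let $h=\tau/k$. A sequence $J_1,\dots,J_k$ in $\partial Q(\mathbb R^n)$ defines a path that is constant on consecutive intervals of length $h$. Apply the strategy to each coordinate vector, and collect the means of the inputs on the $i$-th interval as the columns of a matrix $V_i$. These matrices are uniformly bounded, and $V_i$ depends only on $J_1,\dots,J_i$. The Euler iterates

$$\Delta_0=I,\qquad \Delta_i=(I+hA_{J_i})\Delta_{i-1}+hBV_i \tag{29}$$

have local error $O(h^2)$ and global error $O(h)$, uniformly in the sequence. Fix $k$ so large that $\|\Delta_k\|_1\le\frac13$ for every sequence.

Next, draw the $J_i$ independently from finitely supported distributions on $\partial Q(\mathbb R^n)$. The matrix $\Delta_{i-1}$ is independent of $J_i$, and $A_J$ is affine in $J$. So the expectations of $J_i,\Delta_i,V_i$ again satisfy (29). The bounds on $V_i$ and $\Delta_k$ are preserved by convexity. The expectation of $V_i$ depends only on the first $i$ distributions.

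If we now change each $J_i$ in (29) by at most $\varepsilon$ and keep the $V_i$, then $\Delta_k$ changes by $O(\varepsilon)$. For small $\varepsilon$ we still have $\|\Delta_k\|_1\le\frac12$. Take a polytope containing $\mathcal Q$ whose vertices lie within $\varepsilon/2$ of $\mathcal Q$. For each vertex, fix a finitely supported distribution whose mean is within $\varepsilon$ of it. The construction above then assigns to each word matrices $\Delta_\sigma,V_\sigma$ that solve (11).

*(c)⇒(d).* Let $\vartheta=2^{-1/k}$. For $|\sigma|<k$, let the block columns of $X$ and $U_j$ be

$$X_\sigma=\vartheta^{-|\sigma|}\Delta_\sigma,\qquad (U_j)_\sigma=\vartheta^{-|\sigma|}V_{\sigma j},$$

with $X_\emptyset=I$ placed first. By (11), block $\sigma$ of $(I+hA_{\Theta_j})X+hBU_j$ equals

$$\vartheta X_{\sigma j}\quad\text{if }|\sigma|<k-1,\qquad X_\emptyset\,(2\vartheta\Delta_{\sigma j})\quad\text{if }|\sigma|=k-1 .$$

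Hence this matrix equals $XR_j$ for some $R_j$ with $\|R_j\|_1\le\vartheta$. The matrices $U_j$ and $H_j=(R_j-I)/h$ satisfy (12) at $\Theta_j$, with $a_0=(1-\vartheta)/h$.

Triangulate the polytope using its vertices, and interpolate $U_j,H_j$ affinely on each simplex. The resulting functions are Lipschitz. They satisfy (12), because the equation is affine in $(\Theta,U,H)$ and $\mu_1$ is convex. ∎

## Appendix C. Proof of Lemma 5

Let $t_1=0$ and $t_2=D/2$. Choose smooth $D$-periodic functions $\varrho_1,\varrho_2$ with $\varrho_1+\varrho_2=1$, such that $\varrho_i$ vanishes on a short open interval $O_i$ around $t_i$. Choose smooth $D$-periodic functions $a_i$, not identically zero, with $0\le a_i\le\frac12$ and support in $O_i+D\mathbb Z$. Let $\tau_i(t)\in[0,D)$ be $t-t_i$ modulo $D$. Consider

$$\dot y_i=-y_i+\varrho_i(t)\,{\rm e}^{-\tau_i(t)}s,\qquad \dot z_i=-z_i+a_i(t)y_i,\qquad i=1,2 .$$

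The coefficients are smooth, because $\varrho_i$ vanishes near the jumps of $\tau_i$. The state matrix satisfies $\mu_1\le-\frac12$.

Let $s$ be $D$-periodic and set $m_i=\int_0^D\varrho_is\,dt$. Variation of constants gives

$$y_i(t_i+D)={\rm e}^{-D}\big(y_i(t_i)+m_i\big).$$

In the steady state, therefore, $y_i(t)=m_i\,{\rm e}^{-(t-t_i)}/({\rm e}^D-1)$ for $t\in O_i$.

Thus $a_iy_i$ is $m_i$ times a smooth, nonnegative, nonzero periodic function that does not depend on $s$. It follows that $z_i(t)=m_if_i(t)$, where $f_i$ is smooth, periodic, strictly positive and independent of $s$. Take $z_1/f_1+z_2/f_2$ as the output. In the steady state it equals $m_1+m_2=\int_0^Ds\,dt$. ∎
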